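# Polynomial-Time Classification in a Gaussian Multi-Index Posterior Drift Model: Saturation and Phase Transition under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the posterior drift model, a large source sample can replace the target sample. We show that, if Learning with Errors (LWE) is hard, this fails for efficient algorithms when the relevant features must be learned. The covariates are standard Gaussian in $\mathbb R^p$, and the sample sizes $n_P,n_Q$ are polynomial in $p$. The target depends on a fixed number $d$ of unknown linear features, in which its decision boundary is nonempty and bounded. The Hölder orders are $\beta_P,\beta_Q\le1$, the margin exponent is $\alpha>0$, the relative signal exponent is $\gamma$, and $\beta=\max(\beta_Q,\beta_P/\gamma)\le1/\alpha$. If $n_Q$ exceeds a fixed power of $p$, an adaptive polynomial-time classifier attains, up to logarithms, the larger of the $d$-dimensional minimax rate and $(p/n_Q)^{\beta(1+\alpha)/2}$. Under LWE, for $\alpha<2d$ and $\alpha\beta_P<\gamma d$, no polynomial-time classifier improves on this by a power of $p$. Under the same conditions, source data alone give no polynomial rate in polynomial time, although they do with exhaustive search. If the source depends on the same features, the barrier remains when $\beta_P=0$, while any $\beta_P>0$ replaces $p/n_Q$ by $p/(n_P+n_Q)$.

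*Keywords:* Transfer learning, Computational lower bound, Multi-index model, Adaptive classification

## 1 Introduction

Labels from the population of interest, the target, are often scarce, while labels from a related source are plentiful. Cai and Wei (2021) quantified the value of source data in the posterior drift model, where the two populations have the same Bayes classifier but different regression functions. Reeve, Cannings and Samworth (2021), Fan, Gao and Klusowski (2023) and Chen and Feng (2026) study other relations between the regression functions.

The starting point of this paper is Liu, Li and Shang (2020), who asked how cheaply the optimal rate can be attained and what smoothness of the source contributes. They reduced the cost of the neighbor search by a factor of up to the number of samples. They also showed that source smoothness improves the rate only when $\beta_P>\gamma\beta_Q$.

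In their setting the dimension is fixed, and all the competing methods run in polynomial time. We study both questions when the relevant features are hidden among many covariates. Computation then changes the rate itself, and source smoothness can matter far below the line $\beta_P=\gamma\beta_Q$.

**Terminologies and Notation.** Put $N=n_P+n_Q+p$ and $L=\log N$. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le CL^Cb$, for a constant $C$ and all large $p$. A quantity is *negligible* if it is smaller than every power of $1/p$. A *frame* is a matrix with orthonormal columns, and $\operatorname{dist}(V,U)=\|VV^\top-UU^\top\|_F$. After replacing $U$ by $UO$ for a suitable orthogonal $O$, we have $\|V-U\|_F\le\operatorname{dist}(V,U)$.

### 1.1 Posterior drift with hidden features

We observe independent samples of sizes $n_P$ and $n_Q$ from distributions $P$ and $Q$ on $\mathbb R^p\times\{-1,1\}$. Their regression functions are $g_P(x)=\mathbb E_P(Y\mid X=x)$ and $g_Q(x)=\mathbb E_Q(Y\mid X=x)$. The covariates are standard Gaussian, and $g_Q(x)=g(U^\top x)$ for an unknown $p\times d$ frame $U$ and an unknown link $g$. The excess risk and its expectation are
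$$
\mathcal E_Q(f)=\mathbb E\big[|g_Q(X)|\,\mathbb I\{f(X)g_Q(X)<0\}\big],\qquad \mathcal R_Q(\hat f)=\mathbb E\,\mathcal E_Q(\hat f).
$$
With the exponents defined in Section 3, set
$$
\beta=\max(\beta_Q,\beta_P/\gamma),\quad \delta_P=n_P^{-\frac{\beta}{2\gamma\beta+d}},\quad \delta_Q=n_Q^{-\frac{\beta}{2\beta+d}},\quad \delta_*=\min(\delta_P,\delta_Q).
$$
The rate of Liu, Li and Shang in dimension $d$ is $\delta_*^{1+\alpha}$.

### 1.2 Our Contributions

The first contribution is the optimal polynomial-time rate. Define
$$
\Psi(n)=\max\big\{\delta_*,\ (p/n)^{\beta/2}\big\}^{1+\alpha}.
$$
Suppose that Assumptions 1–4 hold, that the sample sizes are polynomial in $p$, and that $n_Q\ge p^A$ for a large constant $A$. An adaptive polynomial-time classifier attains $\Psi(n_Q)$ up to logarithms. Under LWE, if $\alpha\beta\le1$, $\alpha<2d$ and $\alpha\beta_P<\gamma d$, its exponent cannot be improved by any polynomial-time method.

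For example, take $d=2$, $\alpha=\beta_P=\beta_Q=\gamma=1$ and $n_P\ge n_Q\ge p^A$, and let $g_P$ and $g_Q$ be within constant factors of each other. Up to arbitrarily small powers of $p$, the rates are as follows.

| Data | Computation | Optimal rate |
|---|---|---|
| source only, or both | unrestricted | $n_P^{-1/2}$ |
| target only | polynomial | $n_Q^{-1/2}$ |
| source only | polynomial, under LWE | no polynomial rate |
| both | polynomial, under LWE | $\max(n_P^{-1/2},\,p/n_Q)$ |

For efficient algorithms, the two samples together can be polynomially better than either alone. The gain stops at $n_P\approx(n_Q/p)^2$. An optimal efficient method learns the *features from the target* and the *decision rule from the source*, reversing the usual order of pretraining and fine-tuning. Xiang, Zhou and Yang (2026) find a statistical synergy between two samples in a different model. Here the cause is computational.

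The second contribution is a phase transition at $\beta_P=0$. Suppose the source also depends only on $U^\top x$. If $\beta_P=0$, as in Cai and Wei, the barrier is unchanged. If $\beta_P$ is any positive number, the efficient rate improves to $\Psi(n_P+n_Q)$.

Several ingredients come from earlier work. Feature estimation by Stein's identity and Hermite moments follows Li (1992), Dudeja and Hsu (2018) and Damian et al. (2024). The stopping rule follows Cai and Wei and Liu, Li and Shang. Searching over a net of features follows Gaïffas and Lecué (2007). Lattice-based hardness for Gaussian data is due to Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022). It was applied to periodic links by Song, Zadik and Bruna (2021), and to agnostic learning by Diakonikolas, Kane and Ren (2023) and Tiegel (2023). For homogeneous halfspaces with Tsybakov noise, in contrast, polynomial rates are attainable in polynomial time (Diakonikolas et al., 2021).

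The known hard instances do not apply here, for two reasons. First, a rapidly oscillating Hölder link violates the margin condition unless the oscillation is confined to a small window. We must therefore hide the window too, which takes many frequencies. Second, the target sample reveals the features to accuracy $\sqrt{p/n_Q}$, yet the reduction must generate that sample without knowing them. It generates the informative part first and then places the LWE secret inside the posterior uncertainty.

## 2 A Computationally Efficient Adaptive Classifier

For a polynomial $w$, let $\mathcal Sw(x)=xw(x)-\nabla w(x)$. Let $\mathrm{He}_\iota$ denote the orthonormal multivariate Hermite polynomials. Given a frame $\Omega$, a degree $K$ and a block of data, let $\widehat M_\Omega$ have one column for each $|\iota|\le K$. That column is the block average of $Y\mathcal Sw_\iota(X)$, where $w_\iota(x)=\mathrm{He}_\iota(\Omega^\top x)$. Split each sample into three blocks of nearly equal size.

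**Algorithm 1 (features from one sample).**

1. On block 1, let $\widetilde V$ consist of the top $d$ left singular vectors of $\widehat M_{I_p}$.
2. On block 2, output the top $d$ left singular vectors of $\widehat M_{\widetilde V}$.

A *cell of level $j$* in $\mathbb R^d$ is a product of intervals between consecutive $2^{-j}$-quantiles of $N(0,1)$. It has Gaussian probability $2^{-jd}$.

**Algorithm 2 (adaptive classifier $\hat f_a$).**

1. Let $K$ be the largest integer with $p^{2K+2}\le n_Q$. Apply Algorithm 1 to the target, giving $V_Q$. If $n_P>n_Q$, also apply it to the source, giving $V_P$.
2. Take $V=V_P$ if $n_P>n_Q$ and $\operatorname{dist}(V_P,V_Q)\le L^{K+3}\sqrt{p/n_Q}$. Otherwise take $V=V_Q$. When $n_Q=0$, define $K$ from $n_P$ and take $V=V_P$.
3. For a cell $I$ and $S\in\{P,Q\}$, consider the observations in block 3 of sample $S$ with $V^\top X\in I$. Let $T_S(I)$ be the sum of their labels divided by the square root of their number, with $0/0=0$. Put $T=T_P+T_Q$.
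4. To classify $x$, scan the cells containing $V^\top x$ from level $\lceil\log_2N\rceil$ to level $0$. Output the sign of $T(I)$ at the first cell with $|T(I)|>L$. If there is none, output $1$.

The matrix $\widehat M_{I_p}$ has $O(\sqrt N)$ entries, so the running time is a fixed polynomial in $N$. The only model parameter used is $d$.

## 3 Asymptotic Theory

Throughout, $p\to\infty$ and $n_P+n_Q\le p^B$ for an arbitrary fixed $B$. The parameters $d,\alpha,\beta_P,\beta_Q,\gamma,C_0$ are fixed. The letter $A$ denotes a sufficiently large constant that depends on these parameters but not on $B$.

### 3.1 Rates for the Excess Risk when $n_Q=0$

**Assumption 1 (Hidden features).** $P_X=Q_X=N(0,I_p)$ and $g_Q(x)=g(U^\top x)$ for a $p\times d$ frame $U$. The link $g$ takes both signs, and $|g(z)|\ge1/C_0$ whenever $\|z\|\ge C_0$.

**Assumption 2 (Smoothness).** $|g_S(x)-g_S(x')|\le C_0\|x-x'\|^{\beta_S}$ for $S\in\{P,Q\}$, where $\beta_P\in[0,1]$ and $\beta_Q\in(0,1]$.

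**Assumption 3 (Margin).** $Q_X(|g_Q|<t)\le C_0t^\alpha$ for all $t>0$, where $\alpha>0$.

**Assumption 4 (Relative signal).** $g_Pg_Q\ge0$ and $|g_P|\ge|g_Q|^\gamma/C_0$, where $\gamma>0$.

Assumptions 2–4 are those of Liu, Li and Shang. The last part of Assumption 1 replaces their compact support. Let $\Pi$ be the class of pairs satisfying Assumptions 1–4. We also use two subclasses:

- $\Pi'$ adds their mutual signal condition $|g_P|\le C_0|g_Q|^\gamma$.
- $\Pi^\circ$ adds the condition that $g_P$ is a function of $U^\top x$.

**All lower bounds assume that $\alpha\beta\le1$ and that $C_0$ is sufficiently large in terms of $d$ and the exponents.** If $\alpha\beta>1$, a sign change is incompatible with the margin condition and $\Pi$ is empty.

With unrestricted computation, the source alone suffices.

**Theorem 1.** *Let $n_Q=0$ and $n_P\ge p^A$. There is a classifier $\hat f_e$, computed by exhaustive search, with the following properties.*

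*(a) $\sup_\Pi\mathcal R_Q(\hat f_e)\lesssim n_P^{-c}$, where $c>0$ depends only on $d$ and the exponents.*

*(b) If $\gamma\ge1$ and $\alpha\beta<d$, then $\sup_{\Pi'}\mathcal R_Q(\hat f_e)\lessapprox\delta_P^{1+\alpha}$.*

A classifier is *efficient* if it can be trained and evaluated in time polynomial in $p$. It may be randomized, may know the class parameters, and may have any form.

**Assumption LWE.** Let $q$ be the least prime above $m^3$, and let $\mathbf s$ be uniform on $\{-1,1\}^m$. A *planted* pair $(\mathbf a,b)$ has $\mathbf a$ uniform on $\mathbb Z_q^m$ and $b=\langle\mathbf a,\mathbf s\rangle/q+e\bmod1$, with independent $e\sim N(0,1/100)$. A *null* pair has $b$ uniform and independent of $\mathbf a$. No polynomial-size circuit family distinguishes polynomially many planted pairs, sharing one $\mathbf s$, from null pairs with advantage at least $1/2$ for infinitely many $m$.

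This is decision LWE with a binary secret. It follows from the worst-case hardness, for quantum circuits, of approximating lattice problems within polynomial factors (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018). As is customary, we describe the reduction with real numbers and suppress rounding.

**Theorem 2.** *Assume LWE, $n_Q=0$ and $\alpha\beta_P<\gamma d$. For every efficient $\hat f$ and every $\xi>0$,*
$$\sup_\Pi\mathcal R_Q(\hat f)\gtrsim p^{-\xi}.$$
*If $\alpha\beta<d$, the same holds over $\Pi'$.*

Both conditions on the exponents are automatic when $d\ge2$. For $\gamma=1$ and $\alpha\beta<d$, the hard pairs even satisfy $g_P=(1+o(1))g_Q$ uniformly.

### 3.2 Extensions to General $n_Q$

**Theorem 3.** *If $n_Q\ge p^A$, then $\sup_\Pi\mathcal R_Q(\hat f_a)\lessapprox\Psi(n_Q)$.*

**Theorem 4.** *(a) If $\delta_*\to0$, every classifier satisfies $\sup_{\Pi'\cap\Pi^\circ}\mathcal R_Q(\hat f)\gtrsim\delta_*^{1+\alpha}$.*

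*(b) Assume LWE, $n_Q\ge p^A$, $\alpha<2d$ and $\alpha\beta_P<\gamma d$. For every efficient $\hat f$ and every $\xi>0$,*
$$\sup_\Pi\mathcal R_Q(\hat f)\gtrsim p^{-\xi}\,\Psi(n_Q).$$
*If $\alpha\beta<d$, the same holds over $\Pi'$.*

Under the conditions of Theorem 4(b), the efficient rate therefore saturates at
$$n_P=(n_Q/p)^{\gamma\beta+d/2}.$$
No larger polynomial source sample improves its exponent. Yet by Theorem 1(a), a polynomial source sample suffices statistically for any prescribed polynomial accuracy.

### 3.3 Extensions to Sources with the Same Features

**Theorem 5.** *(a) If $\beta_P=0$, the bounds over $\Pi$ in Theorems 2 and 4(b) hold over $\Pi^\circ$, under the same hypotheses.*

*(b) Let $\beta_P>0$. Suppose that $n_Q\ge p^A$, or that $n_Q=0$ and $n_P\ge p^A$. Then*
$$\sup_{\Pi^\circ}\mathcal R_Q(\hat f_a)\lessapprox\Psi(n_P+n_Q).$$
*If also LWE holds and $\alpha<2d\min(1,\gamma)$, every efficient $\hat f$ satisfies $\sup_{\Pi^\circ}\mathcal R_Q(\hat f)\gtrsim p^{-\xi}\Psi(n_P+n_Q)$ for every $\xi>0$.*

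The quantity $\delta_*$ is constant for $0\le\beta_P\le\gamma\beta_Q$. In that range, source smoothness nevertheless determines whether the shared features can be learned efficiently from the source.

Some cases remain open. We do not determine the efficient rate for $0<n_Q<p^A$, and $A$ is not explicit. Theorem 4(b) excludes $\alpha\ge2d$ and the line $d=1$, $\alpha\beta_P=\gamma$. For unrestricted computation over all of $\Pi$, Theorem 1 gives a polynomial rate but not its exact exponent.

## 4 Proofs

### 4.1 Upper bounds

**Lemma 1.** *There is $c_1>0$ with the following property. If $\sigma g(z)\ge t>0$ for a sign $\sigma$, and $\|U^\top x-z\|\le c_1t^{1/\beta}$, then $\sigma g_P(x)\ge c_1t^\gamma$ and $\sigma g_Q(x)\ge0$.*

*Proof.* If $\beta=\beta_Q$, then $\sigma g_Q(x)\ge t/2$, and Assumption 4 applies. Otherwise put $x'=x+U(z-U^\top x)$. Then $\sigma g_P(x')\ge t^\gamma/C_0$, and smoothness of $g_P$ gives $\sigma g_P(x)\ge t^\gamma/(2C_0)$. Assumption 4 now gives $\sigma g_Q(x)\ge0$. ∎

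**Lemma 2.** *Let a sample of size $n$ have standard Gaussian covariates and regression function $\tilde g(U^\top x)$. Suppose $\tilde g$ has a zero, is Hölder of positive order, and is bounded away from zero outside the ball of radius $C_0$, all with fixed constants. There is $K_0$, depending only on these constants and $d$, such that for fixed $K\ge K_0$ and $n\ge p^{2K+2}$, Algorithm 1 returns $V$ with*
$$\operatorname{dist}(V,U)\lesssim L^{K+2}\sqrt{p/n}$$
*outside an event of negligible probability.*

*Proof.* Let $M_\Omega=\mathbb E\widehat M_\Omega$. Gaussian integration by parts in a direction orthogonal to $U$ shows that every column of $M_\Omega$ lies in the span of $U$. For a unit vector $v$,
$$
\|v^\top M_\Omega\|=\max_w\mathbb E[Yv^\top\mathcal Sw(X)],\tag{4.1}
$$
where $w$ ranges over polynomials in $\Omega^\top x$ of degree at most $K$ and unit $L^2$ norm.

We claim that for some $K_0$, the quantity (4.1) with $\Omega=U$ and $K\ge K_0$ is at least $1/K_0$ for all unit $v$ in the span of $U$. This statement concerns only $\mathbb R^d$. If it fails for every $K_0$, the Arzelà–Ascoli theorem gives a limiting link $\tilde g$ with the same properties and a unit $v\in\mathbb R^d$ such that $\mathbb E[\tilde g\,v^\top\mathcal Sw]=0$ for every polynomial $w$. Rotate so that $v=e_1$. Since $e_1^\top\mathcal S\mathrm{He}_\iota=\sqrt{\iota_1+1}\,\mathrm{He}_{\iota+e_1}$, the link does not depend on $z_1$. It then vanishes on a whole line, a contradiction.

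By (4.1), the same lower bound holds for $\Omega=I_p$. Half of it holds for $\Omega=\widetilde V$ when $\|\widetilde V-U\|_F=o(1)$, because replacing $U$ by $\widetilde V$ in $w$ changes $v^\top\mathcal Sw$ by $O(\|\widetilde V-U\|_F)$ in $L^2$. Both matrices thus have rank $d$, with $d$th singular value bounded below.

Each coordinate of $\mathcal Sw_\iota$ has degree at most $K+1$ and bounded $L^2$ norm. Apply Gaussian hypercontractivity and the Marcinkiewicz–Zygmund inequality to the moment of order $L^2$. Each entry of $\widehat M_\Omega-M_\Omega$ is then $O(L^{K+2}n^{-1/2})$ with probability at least $1-e^{-L^2}$. By Wedin's theorem, the subspace error is $O(\|\widehat M_\Omega-M_\Omega\|_F)$. The first matrix has $O(p^{K+1})=O(\sqrt n)$ entries, so its error is $o(1)$. The second has $O(p)$ entries, which gives the result. ∎

**Lemma 3.** *Let $V$ be fixed with $\operatorname{dist}(V,U)\le\epsilon$, and apply steps 3–4 of Algorithm 2 to a fixed fraction of each sample. For some $t\lessapprox\max(\delta_*,\epsilon^\beta)$, the risk is $\lesssim t^{1+\alpha}$. If $\delta_*=\delta_P$, then outside a negligible event the classifier errs only on $\{|g_Q|<t\}$ and on a fixed set of negligible probability.*

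*Proof.* Assume $\|V-U\|_F\le\epsilon$. Call $x$ *typical* if $\|(V-U)^\top x\|\le L\epsilon$. Atypical points have negligible probability. Let $h=2^{-j}$ be the smallest dyadic number at least $L^3\max(\delta_*^{1/\beta},\epsilon)$, and let $t=C_1h^\beta$ with $C_1$ large. We may assume that $h$ and $t$ are below a small constant, since otherwise the claims hold after enlarging $t$.

Call a level-$j$ cell *pure* if it contains $V^\top x$ for some typical $x$ with $|g_Q(x)|\ge t$. For each pure cell there is a sign $\sigma$ such that every typical point projecting into it satisfies
$$\sigma g_Q\ge0,\qquad \sigma g_P\gtrsim t^\gamma.\tag{4.2}$$
Indeed, a cell meeting $[-C_0-1,C_0+1]^d$ has diameter $O(h)$, so Lemma 1 applies. On the unit neighborhood of any other cell, $|g|\ge1/C_0$ and $g$ has constant sign.

Outside a negligible event, all sample points are typical. Also, by Hoeffding's inequality over the $O(NL)$ nonempty cells, each $T(I)$ is within $L$ of its mean given the covariates. By (4.2), stopping at a pure cell or at one of its subcells then gives the correct sign.

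Suppose $\delta_*=\delta_P$. Then $n_Ph^dt^{2\gamma}\ge L^3$. By Chernoff's bound, outside a negligible event every level-$j$ cell has $\gtrsim n_Ph^d$ source points. On a pure cell, the conditional mean of $\sigma T(I)$ is therefore $\gtrsim L^{3/2}$, so the scan stops there or earlier. This proves the second claim, and Assumption 3 bounds the risk.

Suppose instead that $\delta_*=\delta_Q$, so $n_Qh^dt^2\ge L^3$. Consider a pure cell on which the conditional mean of $|g_Q|$ is at least $t$. By Chernoff's bound, it has $O(n_Qh^d)$ target points, and their values of $|g_Q|$ sum to $\gtrsim n_Qh^dt$. The scan again stops in time. In any other pure cell, at least half the probability lies in $\{|g_Q|<2t\}$. These cells have total probability $O(t^\alpha)$, so they contribute $O(t^{1+\alpha})$ to the risk. Typical points outside pure cells have $|g_Q|<t$ and contribute the same order. ∎

**Proof of Theorem 3 and the upper bound in Theorem 5(b).** The degree $K$ is bounded in terms of $B$, and $K\ge K_0$ for large $A$. Lemma 2 applies to the target, so step 2 gives $\operatorname{dist}(V,U)\lessapprox\sqrt{p/n_Q}$ over $\Pi$.

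Over $\Pi^\circ$ with $\beta_P>0$, the source link is continuous and takes both signs, so Lemma 2 applies to it too. If $n_P>n_Q$, step 2 then selects $V_P$ outside a negligible event. Hence $\operatorname{dist}(V,U)\lessapprox\sqrt{p/(n_P+n_Q)}$. In both cases, apply Lemma 3 conditionally on the first two blocks. ∎

**Proof of Theorem 1.** Take a $1/N$-net of frames, whose log-cardinality is $O(pL)$. For each frame, apply steps 3–4 to half the source sample. Let $\hat f_e$ minimize the empirical error among these classifiers on the other half.

We use the standard hold-out inequality (Massart, 2007, Chapter 8). Under margin exponent $a$, empirical risk minimization over $k\ge2$ fixed classifiers with $n$ observations has expected excess risk at most a constant times the sum of the smallest excess risk and $(\log k/n)^{(1+a)/(2+a)}$. The source has margin exponent $\alpha/\gamma$, so Lemma 3 gives
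$$
\mathbb E\,\mathcal E_P(\hat f_e)\lessapprox\delta_P^{\alpha}+(p/n_P)^{\frac{\gamma+\alpha}{2\gamma+\alpha}}.
$$
For every $u>0$, we have $\mathcal E_Q\le C_0u^{1+\alpha}+C_0u^{-\gamma}\mathcal E_P$. This proves (a).

Over $\Pi'$, the term $\delta_P^\alpha$ improves to $\delta_P^{\gamma+\alpha}$. It dominates the second term when $\alpha\beta<d$ and $A$ is large. For $\gamma\ge1$, we also have $\mathcal E_Q\le C_0u^{1+\alpha}+C_0u^{1-\gamma}\mathcal E_P$. Taking $u=\delta_P$ proves (b). ∎

### 4.2 The hard distributions

We treat three cases together:

- **Case I:** the class is $\Pi$ with $\alpha\beta_P<\gamma d$, or $\Pi'$ with $\alpha\beta<d$. Put $n_*=n_Q$.
- **Case II:** the class is $\Pi^\circ$ with $\beta_P=0$. Put $n_*=n_Q$.
- **Case III:** the class is $\Pi^\circ$ with $\beta_P>0$. Put $n_*=n_P+n_Q$.

If $n_*>0$, let $\epsilon=\sqrt{p/n_*}$. If $n_*=0$, let $\epsilon=p^{-\xi'}$ for any fixed $\xi'>0$. For a sufficiently small fixed $\eta>0$, set
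$$
m=\lceil p^\eta\rceil,\quad h=\epsilon/m^2,\quad\delta=h^\beta,\quad\kappa=d/\alpha,\quad R=\delta^{1/\kappa},\quad\rho=m\epsilon.
$$
Since $\kappa\ge\beta$, we have $R\ge h$. We will show that every efficient classifier has worst-case risk $\gtrsim\delta^{1+\alpha}$.

For $\nu>0$, define a profile and a window by
$$
\phi_\nu(r)=\big\{1-\operatorname{sign}(4r-1)|4r-1|^\nu\big\}\mathbb I\{0\le r\le1/2\},\qquad
G_R(z)=\min\{\max(\|z\|_\infty,R),1\}^\kappa .
$$

Next we construct a filter that removes low frequencies. The Fejér kernel $F_n(u)=\sum_{|j|<n}(1-|j|/n)e^{2\pi iju}$ satisfies $0\le F_n\le n=F_n(0)$ and has mean one. Fix a large integer $k$. Since
$$0\le1-\{1-F_{5k}/(5k)\}^k\le F_{5k}/5,$$
the Fourier coefficients of $\{1-F_{5k}/(5k)\}^k$ differ from $\mathbb I\{j=0\}$ by at most $1/5$. Divide by the constant coefficient to get $\lambda(u)=\sum_j\lambda_je^{2\pi iju}$. With $D=10k^2$, its coefficients are real, symmetric and supported on $|j|<D/2$, and
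$$
\lambda_0=1,\qquad|\lambda_j|\le\tfrac14\ (j\ne0),\qquad|\lambda(u)|\le\min(\tfrac54,C_k|u|^{2k}).\tag{4.3}
$$
Define a row of bumps and its filtered version:
$$
\Xi_\nu(z)=\sum_{l\in\mathbb Z}\phi_\nu\big(\max\{|z_1/h-Dl|,\ \|z\|_\infty/R\}\big),\qquad
W_\nu(z)=\sum_j\lambda_j\,\Xi_\nu(z-jhe_1).
$$
At each $z$, at most one pair $(j,l)$ contributes to $W_\nu$.

Write $x=(x^\circ,x')\in\mathbb R^d\times\mathbb R^{p-d}$. For $\theta\in\mathbb R^{p-d}$, let $z=z_\theta(x)=x^\circ+\langle\theta,x'\rangle e_1$. For a small constant $c_0$, put
$$
g_Q=c_0\{G_R(z)-\delta W_\beta(z)\},\qquad g_P=c_0\{G^P(x)-\mu W_{\gamma\beta}(z)\},\tag{4.4}
$$
where

| Case | $G^P(x)$ | $\mu$ |
|---|---|---|
| I | $G_{R+\rho}(\tilde z)^\gamma$ | $(R+\rho)^{\gamma\kappa}$ |
| II | $1$ | $1$ |
| III | $G_R(z)^\gamma$ | $\delta^\gamma$ |

In Case I, $\tilde z=x^\circ+\operatorname{sign}(\langle\theta,x'\rangle)(|\langle\theta,x'\rangle|-\rho)_+e_1$. Thus $\|\tilde z-z\|\le\rho$. If $\|\theta\|\le2\epsilon$, then $\tilde z=x^\circ$ outside a set of negligible probability.

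**Lemma 4.** *For $\|\theta\|\le2\epsilon$, the pair (4.4) belongs to the relevant class, with $C_0$ independent of $k$ and $\eta$. Moreover, $\mathbb E(g_Q)_-\ge\Lambda:=c_k\delta^{1+\alpha}$ for some $c_k>0$.*

*Proof.* The vector $z$ is $U^\top x$ for a frame $U$, up to rescaling the first coordinate by a factor in $[1,2]$. Let $\mathcal I=\{\Xi_\beta>0\}$. On $\mathcal I$ we have $G_R=\delta$ and $G^P=\mu$. Writing $\tau=4\max\{|z_1/h-Dl|,\|z\|_\infty/R\}-1$ for the contributing $l$, we obtain
$$
g_Q=c_0\delta\operatorname{sign}(\tau)|\tau|^\beta,\qquad g_P=c_0\mu\operatorname{sign}(\tau)|\tau|^{\gamma\beta}.
$$
Off $\mathcal I$, we have $|W_\nu|\le1/2$, so $g_Q\asymp G_R(z)$ and $g_P\asymp G^P(x)$ are positive. Assumption 1 follows.

*Signal.* In all cases $G^P\gtrsim G_R^\gamma$ and $\mu\ge\delta^\gamma$. In Case I this uses
$$|\max(\|\tilde z\|_\infty,R+\rho)-\max(\|z\|_\infty,R)|\le\rho.$$
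Assumption 4 follows. If $\alpha\beta<d$, then $\rho/R=m^3h^{1-\alpha\beta/d}\to0$ for small $\eta$. In Case I, $G^P/G_R^\gamma$ and $\mu/\delta^\gamma$ then tend to one uniformly, which gives the mutual condition.

*Smoothness.* For $0\le b\le\min(\nu,1)$, the $b$-Hölder constant of $W_\nu$ is $O(h^{-b})$. We have $\delta\le h^{\beta_Q}$ and $\mu\lesssim h^{\beta_P}$. In Case I, the latter holds because $R^{\gamma\kappa}=h^{\gamma\beta}$, $\rho=m^3h$, $\gamma\kappa>\beta_P$ and $\eta$ is small. The windows have bounded Hölder constants because $\kappa\ge\beta_Q$ and $\gamma\kappa\ge\beta_P$.

*Margin.* The density of $z$ is bounded. For $c_0\delta/2\le t<c_0/2$, the set $\{|g_Q|<t\}$ lies in $\{\|z\|_\infty\le Ct^{1/\kappa}\}$, which has probability $O(t^\alpha)$. For $t<c_0\delta/2$, it lies in $\mathcal I$ and has probability
$$\lesssim R^d(t/\delta)^{1/\beta}=\delta^\alpha(t/\delta)^{1/\beta}\lesssim t^\alpha.$$

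Finally, $\{\tau\le-1/2\}$ has probability $\gtrsim R^d/D$, and $g_Q\le-c_02^{-\beta}\delta$ there. ∎

**Proof of Theorem 4(a).** For this proof only, take $\delta=\delta_*$, $h=\delta^{1/\beta}$, $R=\delta^{1/\kappa}$ and $z=x^\circ$. Place $\lfloor2R/h\rfloor^d\ge2$ disjoint cubes of side $h$ in $[-R,R]^d$, with centers $z^{(j)}$. Use (4.4) in Case III, with $W_\nu$ replaced by $\sum_j\sigma_j\phi_\nu(\|z-z^{(j)}\|_\infty/h)$, where $\sigma_j\in\{0,1\}$ and $\sigma_1=1$. The checks in Lemma 4 place these pairs in $\Pi'\cap\Pi^\circ$, also when $\beta_P=0$.

Changing one $\sigma_j$ gives Kullback–Leibler divergence at most $Cc_0^2h^d(n_Q\delta^2+n_P\delta^{2\gamma})\le2Cc_0^2$. It reverses the Bayes label on a set of probability $\gtrsim h^d$ where both signals are $\gtrsim\delta$. Assouad's lemma gives the lower bound $\gtrsim\delta R^d=\delta^{1+\alpha}$. ∎

### 4.3 Simulating the data

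The first lemma shows that $W_\nu$ is essentially a mixture of high frequencies.

**Lemma 5.** *Fix $C_2$ and take $k$ sufficiently large. Given $(z_2,\dots,z_d)$, one can compute in polynomial time a sum $\widetilde W_\nu(z)=\sum_lw_l\cos(2\pi\omega_lz_1)$ such that*
$$
\omega_l\ge4m/\epsilon,\qquad\sum_l|w_l|\le C_\nu,\qquad|\widetilde W_\nu-W_\nu|\le N^{-C_2}\quad\text{for }|z_1|\le N.
$$
*The constant $C_\nu$ depends only on $\nu$.*

*Proof.* Let $r_0=\max_{j\ge2}|z_j|/R$, with $r_0=0$ if $d=1$. Put $\nu'=\min(\nu,1)$ and $\psi=-\phi_\nu'\mathbb I_{(r_0,1/2)}$. Then
$$
\varphi(u,y):=\phi_\nu(\max\{|u|,|y|,r_0\})=\int\mathbb I\{|u|\le r,\ |y|\le r\}\,\psi(r)\,dr.
$$
Translating $\psi(r)$ or $r\psi(r)$ by $t$ changes it by $O(|t|^{\nu'})$ in $L^1$. For $\nu\ge1$ this follows from bounded variation. For $\nu<1$, the part within $|t|$ of $1/4$ has mass $O(|t|^\nu)$, and the rest has variation $O(|t|^{\nu-1})$. Hence $\Gamma(\omega)=\int\cos(2\pi r\omega)\psi(r)\,dr$ and its derivative are $O((1+|\omega|)^{-\nu'})$. The Fourier transform of $\varphi$ is
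$$
\hat\varphi(a,b)=\frac{\Gamma(a-b)-\Gamma(a+b)}{2\pi^2ab}.
$$
This is bounded on $[-1,1]^2$. Using the mean value theorem when exactly one of $|a|,|b|$ is at most one, we get
$$
|\hat\varphi(a,b)|\le C(1+|a|)^{-1}(1+|b|)^{-1}\big(1+\big||a|-|b|\big|\big)^{-\nu'}.
$$
The integral of this majorant over $b$ is $O((1+|a|)^{-1-\nu'/2})$. It is therefore integrable, with mass $O(H^{-\nu'/2})$ outside $[-H,H]^2$. It also varies by a bounded factor on unit squares.

Periodize $\varphi$ with periods $D$ and $D'=\lceil4N/R\rceil$. The Fourier coefficients $\hat\varphi(j/D,j'/D')/(DD')$ are real and even. Their absolute sum is bounded independently of $D$ and $D'$, with the same tail estimate. Evaluating at $(z_1/h,z_1/R)$ expresses $\Xi_\nu$ as a cosine series in $z_1$ for $|z_1|\le2N$.

Passing to $W_\nu$ multiplies the coefficient at frequency $\omega$ by $\lambda(h\omega)$. By (4.3), the absolute sum stays bounded, and frequencies with $|\omega|<4m/\epsilon$ contribute $O_k(m^{-2k})$. Discard them, and truncate at a sufficiently large power $H$ of $N$. Polynomially many terms remain. Their coefficients are explicit integrals, needed only to inverse polynomial accuracy. ∎

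The next lemma is a version of the conversion of Gupte, Vafa and Vaikuntanathan (2022). It allows a different frequency for each observation.

**Lemma 6.** *Given $\varsigma\ge\sqrt m$, a pair $(\mathbf a,b)$ can be converted in polynomial time into $(\mathbf y,b)$ with the following property, up to negligible total variation. We have $\mathbf y\sim N(0,I_m)$, and*
$$
\mathbb E(e^{2\pi ib}\mid\mathbf y,\mathbf s)=\begin{cases}\varrho\,e^{2\pi i\varsigma\langle\mathbf s,\mathbf y\rangle}&\text{for a planted pair},\\0&\text{for a null pair},\end{cases}
$$
*where $\varrho=e^{-\pi^2/50}(1-1/m)^m\ge1/5$.*

*Proof.* Consider one coordinate. Draw $u\sim N(0,\varsigma^2)$, and then draw $a\in\mathbb Z_q$ with probability $F_m(a/q-u)/q$. Since $q>m$, these probabilities sum to one, and
$$\mathbb E(e^{\pm2\pi ia/q}\mid u)=(1-1/m)e^{\pm2\pi iu}.$$
Expanding $F_m$ shows that each value of $a$ has marginal probability $(1+O(e^{-m}))/q$.

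Given $\mathbf a$, draw each $u_j$ from the conditional law of $u$ given $a_j$. This can be done by proposing from $N(0,\varsigma^2)$ and accepting with probability $F_m(a_j/q-u)/m$. The joint law is within $O(me^{-m})$ of the law just described. Set $\mathbf y=\mathbf u/\varsigma$, multiply over the coordinates, and use $\mathbb Ee^{2\pi ie}=e^{-\pi^2/50}$. ∎

Each distribution in (4.4) is an equal mixture of two distributions with Gaussian covariates. A *coarse* observation has regression function $2c_0G_R(z)$ or $2c_0G^P(x)$. A *fine* observation has regression function $-2c_0\delta W_\beta(z)$ or $-2c_0\mu W_{\gamma\beta}(z)$.

Coarse source observations in Cases I and II can be generated without $\theta$, up to negligible error. Call the other coarse observations *informative*. There are at most $n_*$ of them, and we condition on their number in each sample. The following Bernstein–von Mises statement describes what they reveal.

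**Lemma 7.** *Let $\theta\sim N(0,\epsilon^2I/p)$. From the informative observations one can compute, in polynomial time, a vector $\theta_0$ and a number $J\in[p/\epsilon^2,2p/\epsilon^2]$ with the following property. Replacing $\theta$ by a fresh draw from $N(\theta_0,I/J)$ changes the joint law of $\theta$ and these observations by $o(1)$ in total variation.*

*Proof.* If $n_*=0$, take $\theta_0=0$ and $J=p/\epsilon^2$. Otherwise $p/\epsilon^2=n_*\ge p^A$. An informative observation has regression function $G(z_\theta(x))$, where $G$ is $2c_0G_R$ or $2c_0G_R^\gamma$, and $|G|\le1/2$. Its power $\kappa'\in\{\kappa,\gamma\kappa\}$ exceeds $1/2$ by the restriction on $\alpha$. Fix $\chi\in(0,1/4]$ with $\chi\le\kappa'-1/2$ for the powers that occur.

Along each line parallel to $e_1$, the derivative $\partial_1G$ is a constant multiple of $\operatorname{sign}(z_1)|z_1|^{\kappa'-1}\mathbb I\{R'<|z_1|<1\}$ for some $R'\ge R$. It has bounded $L^2$ norm, and translation by $t$ changes it by $O(|t|^\chi)$ in $L^2$. For $\kappa'\ge1$, use bounded variation. For $\kappa'<1$ and $|t|\le1$, the part on $|z_1|\le|t|$ has squared norm $O(|t|^{2\kappa'-1})$, and the rest has supremum and variation $O(|t|^{\kappa'-1})$. Consequently, in Gaussian $L^2$,
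$$
\|G(\cdot+te_1)-G-t\partial_1G\|_2\lesssim|t|^{1+\chi}.\tag{4.5}
$$

Let $\mathsf P_\theta$ be the law of this observation, and set
$$\ell=\frac{Y\partial_1G(X^\circ)}{1+YG(X^\circ)},\qquad\zeta=\langle\theta,X'\rangle,\qquad v=\mathbb E_0\ell^2.$$
Under $\mathsf P_0$, the Gaussian variable $\zeta$ is independent of $\ell$. For small $c_0$ we have $v\le1$. Put $\bar\epsilon=L\epsilon$. Since $\|\ell\|_\infty\lesssim h^{-1/2}$, we have $\bar\epsilon\|\ell\|_\infty\le\bar\epsilon^{1/4}$ for small $\eta$. Hence $\bar\epsilon^4\mathbb E_0\ell^4\le\bar\epsilon^{2+2\chi}$.

Let $\|\theta\|\le\bar\epsilon$, and define the finite measure $d\mathsf Q_\theta=\exp(\ell\zeta-v\|\theta\|^2/2)\,d\mathsf P_0$. By (4.5) and the last bound, both $d\mathsf P_\theta/d\mathsf P_0$ and $d\mathsf Q_\theta/d\mathsf P_0$ equal $1+\ell\zeta$ up to $O(\bar\epsilon^{1+\chi})$ in $L^2(\mathsf P_0)$. The mass of $\mathsf Q_\theta$ is
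$$\mathbb E_0\exp\{(\ell^2-v)\|\theta\|^2/2\}=1+O(\bar\epsilon^{2+2\chi}).$$
Since $d\mathsf P_\theta/d\mathsf P_0\in[1/3,3]$, the squared Hellinger distance between $\mathsf P_\theta$ and normalized $\mathsf Q_\theta$ is $O(\bar\epsilon^{2+2\chi})$. For $A>1+1/\chi$, we have $n_*\bar\epsilon^{2+2\chi}\to0$. The two product measures therefore differ by $o(1)$ in total variation, uniformly over $\|\theta\|\le\bar\epsilon$.

The prior gives this ball probability $1-o(1)$. So the true joint law is within $o(1)$ of the prior restricted to the ball, multiplied by the product of the measures $\mathsf Q_\theta$. Under the latter, the conditional law of $\theta$ is $N(\theta_0,I/J)$ conditioned on the ball, where
$$Z=\sum_i\ell_iX_i',\qquad J=n_*+\sum_iv_i,\qquad\theta_0=Z/J.$$
Replacing its data marginal by the true one costs another $o(1)$.

It remains to remove the conditioning. We have $\|d\mathsf P_\theta/d\mathsf P_0-1\|_2\lesssim\|\theta\|$ for all $\theta$, so Cauchy–Schwarz gives $\|\mathbb E_\theta\ell X'\|\lesssim\|\theta\|$. Also $\mathbb E_\theta\|\ell X'\|^2\le3p$. Thus $\mathbb E\|Z\|^2\lesssim n_*^2\epsilon^2$, and a draw from $N(\theta_0,I/J)$ has expected squared norm $O(\epsilon^2)$. By Markov's inequality it lies in the ball with probability $1-o(1)$. ∎

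### 4.4 Proof of the computational lower bounds

Suppose an efficient classifier has worst-case risk at most $\Lambda/10$ for infinitely many $p$. We construct an LWE distinguisher in dimension $m$.

**Step 1: coarse observations.** Mark each training observation coarse or fine by a fair coin. Draw an auxiliary parameter from the prior, use it to generate the informative observations, and discard it. Compute $\theta_0$ and $J$. Generate the remaining coarse observations, using $x^\circ$ for $\tilde z$ in Case I.

**Step 2: embedding the secret.** Draw a uniform orthogonal matrix $O$ of order $p-d$. Independently, let $r$ be the length of a $N(0,I_{p-d}/J)$ vector. Then $r\ge\epsilon/4$ with probability $1-o(1)$, and we abort otherwise. For the analysis, define
$$\theta=\theta_0+rO(\mathbf s,0)/\sqrt m.$$
The added vector has law $N(0,I/J)$. By Lemma 7, $\theta$ and the informative observations have the correct Bayesian joint law up to $o(1)$. The distinguisher does not know $\theta$.

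**Step 3: fine observations.** We need regression function $-aW_\nu(z_\theta(x))$, where $a\le2c_0$. Draw $X^\circ\sim N(0,I_d)$. The coordinates $z_2,\dots,z_d$ are now known, so the sum in Lemma 5 can be computed. Choose $l$ with probability $|w_l|/\|w\|_1$. If $w=0$, simply output a Gaussian covariate with a fair label.

Apply Lemma 6 to a fresh pair with $\varsigma=\omega_lr/\sqrt m\ge\sqrt m$. Extend $\mathbf y$ to $\mathbb R^{p-d}$ by independent standard Gaussians, and multiply by $O$ to obtain $X'$. Draw $Y\in\{-1,1\}$ with mean
$$
-\frac{a\|w\|_1}{\varrho}\operatorname{sign}(w_l)\cos\!\big(2\pi\{b+\omega_l(X_1+\langle\theta_0,X'\rangle)\}\big).
$$
This lies in $[-1,1]$ for a small $c_0$ that does not depend on $k$.

Up to negligible total variation, $X'$ is standard Gaussian and independent of $(X^\circ,l)$. Moreover, $\varsigma\langle\mathbf s,\mathbf y\rangle=\omega_l\langle\theta-\theta_0,X'\rangle$. Averaging over $l$, the regression function is $-a\widetilde W_\nu(z_\theta(X))$ for planted pairs and zero for null pairs. In the planted case, each observation is within $O(N^{-C_2})$ of the desired law. Choose $C_2$, and then $k$, so that these errors sum to $o(1)$ over the polynomially many observations in this step and the next.

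**Step 4: the test.** Train $\hat f$ on the simulated samples, enforcing its polynomial time bound. Generate $\lceil100/\Lambda^2\rceil$ further fine target observations. Declare "planted" if the average of $Y\mathbb I\{\hat f(X)=-1\}$ is below $-\Lambda/2$.

For null pairs, each summand has mean zero. By Chebyshev's inequality, the test declares "planted" with probability at most $0.04$.

For planted pairs, $\theta$ and the training data have the Bayesian joint law up to $o(1)$, and $\|\theta\|\le2\epsilon$ with probability $1-o(1)$. By Lemma 4 and Markov's inequality, $\mathcal E_Q(\hat f)\le\Lambda/2$ with probability at least $0.8-o(1)$. On this event, since $g_Q\ge-c_0\delta W_\beta$,
$$
\mathbb E\big[-c_0\delta W_\beta\,\mathbb I\{\hat f=-1\}\big]\le\mathbb E\big[g_Q\mathbb I\{\hat f=-1\}\big]=\mathcal E_Q(\hat f)-\mathbb E(g_Q)_-\le-\Lambda/2.
$$
The test summands then have mean at most $-\Lambda$. The test therefore declares "planted" with probability at least $0.76-o(1)$.

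The distinguisher runs in time polynomial in $p$, hence in $m$, and its advantage exceeds $1/2$. This contradicts LWE. Every efficient classifier therefore has, for all large $p$, worst-case risk at least
$$\Lambda/10\gtrsim\epsilon^{\beta(1+\alpha)}\,p^{-2\eta\beta(1+\alpha)}.$$
When $n_*=0$, taking $\xi'$ and then $\eta$ small proves Theorem 2 and the corresponding part of Theorem 5(a). When $n_*>0$, take $\eta$ small and combine this bound with Theorem 4(a). This proves Theorem 4(b) and the remaining parts of Theorem 5. ∎

## References

Brakerski, Z., Langlois, A., Peikert, C., Regev, O. and Stehlé, D. (2013). Classical hardness of learning with errors. *STOC*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.* 49.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

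Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Efficiently learning halfspaces with Tsybakov noise. *STOC*.

Diakonikolas, I., Kane, D. M. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.

Dudeja, R. and Hsu, D. (2018). Learning single-index models in Gaussian space. *COLT*.

Fan, J., Gao, C. and Klusowski, J. M. (2023). Robust transfer learning with unreliable source data. arXiv:2310.04606.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.* 1.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.

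Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.* 87.

Liu, R., Li, K. and Shang, Z. (2020). A computationally efficient classification algorithm in posterior drift model: phase transition and minimax adaptivity. arXiv:2011.04147.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Micciancio, D. (2018). On the hardness of learning with errors with binary secrets. *Theory Comput.* 14.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Ann. Statist.* 49.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.

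Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
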